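# An Elementary Proof of the Fritz John Conditions for n-Set Functions

Claude

*Autonomous unpublished manuscript*

Corley's Fritz John conditions for a local minimum of a differentiable $n$-set function, under finitely many differentiable inequality constraints on a finite atomless measure space, are proved without Liapunov's convexity theorem. The same argument applies when the sets are also required to form a partition.

## 1. INTRODUCTION

Problems in which the unknown is a measurable set go back at least to the Neyman–Pearson lemma [9]. A differential theory for general functions of one set was given by Morris [8] and extended to functions of $n$ sets by Corley [1]. The central result of [1], its Theorem 3.7, is a multiplier rule of Fritz John type. The proof there applies Liapunov's theorem on the range of a vector measure [6] twice, first to show that the linearized problem has a convex image and then to construct perturbations with prescribed integrals. The later first-order conditions of Dorosiewicz [4] rest on a generalization of the same theorem. Liapunov's theorem is itself a substantial result, whose well-known short proof [7] uses weak* compactness and the Krein–Milman theorem.

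In this paper the multiplier rule is proved under its original hypotheses with no result on vector measures. The point is that a perturbation need only satisfy upper bounds on its integrals, and such bounds are automatic inside a level set of the derivatives. It is then enough to choose sets of prescribed measure. Combining finitely many small perturbations is the idea of a packet of needle variations in optimal control [10, 3], and level sets here take the place of short time intervals. In Section 2 the problem is formulated. The proof is given in Section 3, and constraints involving set operations are added in Section 4. The two proofs are compared in Section 5.

## 2. PRELIMINARIES

The measure space $(X,\mathscr A,\mu)$ is always finite and atomless. Thus every set of positive measure splits into two sets of positive measure. Elements of $\mathscr A^n$ are written $S=(S_1,\dots,S_n)$, and

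$$d(R,S)=\Big[\sum_{i=1}^n\mu(R_i\,\Delta\,S_i)^2\Big]^{1/2}.$$

We write $\chi_E$ for the characteristic function of $E$ and $\langle f,\varphi\rangle$ for $\int_X f\varphi\,d\mu$. Inequalities between vectors, strict or not, hold in every coordinate. The following definitions are those of [1].

**DEFINITION 2.1.** A function $F:\mathscr A^n\to\mathbb R$ is *differentiable* at $S^*$, with partial derivatives $f^1,\dots,f^n\in L_1(X,\mathscr A,\mu)$, if

$$F(S)=F(S^*)+\sum_{i=1}^n\langle f^i,\chi_{S_i}-\chi_{S_i^*}\rangle+o\big(d(S,S^*)\big).\tag{1}$$

**DEFINITION 2.2.** A point $S^*$ of $\mathscr B\subset\mathscr A^n$ is a *local minimum* of $F$ on $\mathscr B$ if $F(S)\ge F(S^*)$ for all $S\in\mathscr B$ with $d(S,S^*)$ sufficiently small.

Given $F,G_1,\dots,G_m:\mathscr A^n\to\mathbb R$, we consider the problem

$$\text{minimize } F(S)\quad\text{subject to}\quad G_j(S)\le0,\qquad j=1,\dots,m.\tag{2}$$

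The partial derivatives of $F$ and $G_j$ at $S^*$ are denoted by $f^i$ and $g^{ij}$.

Apart from basic measure theory and Zorn's lemma, only one result is quoted, the finite-dimensional separation theorem [11, Theorem 11.3]: for disjoint nonempty convex sets $C,D\subset\mathbb R^s$ there is $\lambda\ne0$ with $\lambda\cdot w\le\lambda\cdot q$ for all $w\in C$ and $q\in D$.

## 3. NECESSARY CONDITIONS FOR A LOCAL MINIMUM

The first lemma is a classical fact associated with Sierpiński [12]. Its standard proof by exhaustion is included.

**LEMMA 3.1.** *If $A\in\mathscr A$ and $0\le t\le\mu(A)$, then $A$ has a measurable subset of measure $t$.*

*Proof.* By Zorn's lemma, take a maximal family of disjoint subsets of $A$ of positive measure such that every finite subfamily has total measure at most $t$. The family is countable, so its union $B$ is measurable and $\mu(B)\le t$. Suppose $\mu(B)<t$. Splitting $A\setminus B$ repeatedly and keeping the smaller part gives a set of positive measure less than $t-\mu(B)$. This set could be added to the family, contrary to maximality. ∎

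The second lemma is an analog for sets of Gordan's theorem of the alternative [5].

**LEMMA 3.2.** *Let $h^1,\dots,h^N:X\to\mathbb R^s$ be integrable. Then one of the following holds.*

(a) *There is a nonzero $\lambda\ge0$ such that $\lambda\cdot h^i\ge0$ a.e. for every $i$.*

(b) *There is $v<0$ such that, for every sufficiently small $\alpha>0$, some disjoint $E_1,\dots,E_N\in\mathscr A$ satisfy*

$$\sum_{i=1}^N\mu(E_i)=\alpha,\qquad\sum_{i=1}^N\int_{E_i}h^i\,d\mu\le\alpha v.$$

*Proof.* Assume $\mu(X)>0$, since otherwise (a) is trivial. Let

$$Q=\big\{q\in\mathbb Q^s:\ \mu\{h^i\le q\}>0\text{ for some }i\big\}.$$

Discard the countably many null sets $\{h^i\le q\}$ with $q\in\mathbb Q^s\setminus Q$. For each remaining $x$ and each $i$, every rational vector $q\ge h^i(x)$ belongs to $Q$. In particular, $Q$ is nonempty.

Suppose that the convex hull of $Q$ contains no $v<0$. By separation there is $\lambda\neq0$ with $\lambda\cdot w\le\lambda\cdot q$ for all $w<0$ and $q\in Q$. Sending one coordinate of $w$ to $-\infty$ shows that $\lambda\ge0$, and sending $w$ to $0$ shows that $\lambda\cdot q\ge0$ on $Q$. Letting rational $q$ decrease to $h^i(x)$ gives (a).

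Otherwise some convex combination $v=\sum_{k=1}^r t_kq_k$ of points of $Q$ satisfies $v<0$. Choose $i_k$ so that $A_k=\{h^{i_k}\le q_k\}$ has positive measure, and let $0<\alpha\le\min_k\mu(A_k)$. By Lemma 3.1, choose successively disjoint sets $B_k\subset A_k$ with $\mu(B_k)=\alpha t_k$. This is possible because the sets preceding $B_k$ have total measure at most $\alpha-\alpha t_k$. Then

$$\sum_{k=1}^r\int_{B_k}h^{i_k}\,d\mu\le\sum_{k=1}^r\alpha t_kq_k=\alpha v,$$

so (b) holds with $E_i=\bigcup\{B_k:i_k=i\}$. ∎

Theorem 3.7 of [1] now follows.

**THEOREM 3.3.** *Let $(X,\mathscr A,\mu)$ be finite and atomless, and let $S^*$ be a local minimum for (2) at which $F,G_1,\dots,G_m$ are differentiable. Then there are scalars $\lambda_0,\dots,\lambda_m$ such that*

$$\Big\langle\lambda_0f^i+\sum_{j=1}^m\lambda_jg^{ij},\ \chi_{S_i}-\chi_{S_i^*}\Big\rangle\ge0\qquad\text{for all }S_i\in\mathscr A,\ i=1,\dots,n,\tag{3}$$

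$$\lambda_jG_j(S^*)=0,\qquad j=1,\dots,m,\tag{4}$$

$$\lambda_0,\dots,\lambda_m\ge0,\tag{5}$$

$$G_j(S^*)\le0,\qquad j=1,\dots,m,\tag{6}$$

$$(\lambda_0,\dots,\lambda_m)\ne0.\tag{7}$$

*Proof.* Condition (6) is the feasibility of $S^*$. Put $G_0=F-F(S^*)$ and $g^{i0}=f^i$, and let $J=\{j:G_j(S^*)=0\}$, so that $0\in J$. Define $h^i_j=(1-2\chi_{S_i^*})g^{ij}$. Whenever $S_i=S_i^*\,\Delta\,E_i$,

$$\langle g^{ij},\chi_{S_i}-\chi_{S_i^*}\rangle=\int_{E_i}h^i_j\,d\mu.\tag{8}$$

Apply Lemma 3.2 to the functions $h^i=(h^i_j)_{j\in J}$, $i=1,\dots,n$.

Suppose that (b) holds, and take $S_i=S_i^*\,\Delta\,E_i$. Then $0<d(S,S^*)\le\alpha$, so by (1) and (8)

$$G_j(S)\le\alpha v_j+o(\alpha)<0,\qquad j\in J,$$

for small $\alpha$. For $j\notin J$ the integrals (8) tend to zero with $\alpha$, since $\mu(E_i)\le\alpha$, and hence $G_j(S)\to G_j(S^*)<0$. Thus for all small $\alpha$ the point $S$ is feasible and $F(S)<F(S^*)$, which contradicts local minimality.

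Therefore (a) holds. Setting $\lambda_j=0$ for $j\notin J$ gives (4), (5) and (7). Integrating $\lambda\cdot h^i\ge0$ over $S_i\,\Delta\,S_i^*$ and using (8) gives (3). ∎

The Kuhn–Tucker form [1, Corollary 3.9] is obtained in the usual way.

**COROLLARY 3.4.** *Under the hypotheses of Theorem 3.3, suppose that some $\hat S\in\mathscr A^n$ satisfies*

$$G_j(S^*)+\sum_{i=1}^n\langle g^{ij},\chi_{\hat S_i}-\chi_{S_i^*}\rangle<0,\qquad j=1,\dots,m.\tag{9}$$

*Then (3)–(6) can be satisfied with $\lambda_0=1$.*

*Proof.* If $\lambda_0=0$, the sum of the left sides of (9) with weights $\lambda_j$ is negative by (5) and (7), but nonnegative by (3) and (4). Hence $\lambda_0>0$, and the multipliers may be divided by it. ∎

## 4. CONSTRAINTS INVOLVING SET OPERATIONS

Constraints formed with unions and intersections are set aside in the closing remarks of [1], although partitions had been treated for integral functionals in [2]. Because the sets in Lemma 3.2(b) are disjoint, such constraints need no new idea.

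Call $(\chi_{S_1}(x),\dots,\chi_{S_n}(x))$ the *pattern* of $S$ at $x$. For nonempty $P\subset\{0,1\}^n$, let $\mathscr A_P$ consist of those $S\in\mathscr A^n$ whose pattern lies in $P$ at every point. When $P$ is the set of unit vectors, $\mathscr A_P$ is the class of measurable partitions of $X$ into $n$ sets. Disjointness, covering and inclusion constraints correspond to other choices of $P$.

**THEOREM 4.1.** *Let $(X,\mathscr A,\mu)$ be finite and atomless, and let $F,G_1,\dots,G_m:\mathscr A^n\to\mathbb R$ be differentiable at $S^*$. If $S^*$ is a local minimum of $F$ on $\{S\in\mathscr A_P:G_j(S)\le0,\ j=1,\dots,m\}$, then there are scalars $\lambda_0,\dots,\lambda_m$ satisfying (4)–(7) and*

$$\sum_{i=1}^n\Big\langle\lambda_0f^i+\sum_{j=1}^m\lambda_jg^{ij},\ \chi_{S_i}-\chi_{S_i^*}\Big\rangle\ge0\qquad\text{for all }S\in\mathscr A_P.\tag{10}$$

*Proof.* Define $G_0$, $g^{i0}$ and $J$ as before, and put $h^p_j=\sum_{i=1}^n(p_i-\chi_{S_i^*})g^{ij}$ for $p\in P$. Given disjoint measurable sets $E_p$, $p\in P$, let $S$ have pattern $p$ on $E_p$ and the pattern of $S^*$ elsewhere. Then $S\in\mathscr A_P$, $d(S,S^*)\le\sqrt n\sum_p\mu(E_p)$, and

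$$\sum_{i=1}^n\langle g^{ij},\chi_{S_i}-\chi_{S_i^*}\rangle=\sum_{p\in P}\int_{E_p}h^p_j\,d\mu.\tag{11}$$

Apply Lemma 3.2 to $h^p=(h^p_j)_{j\in J}$, $p\in P$. In case (b), the expression (11) is negative for $j=0$, so $0<d(S,S^*)\le\sqrt n\,\alpha$. Local minimality is then contradicted exactly as in Theorem 3.3, with (11) in place of (8).

Hence (a) holds, and setting $\lambda_j=0$ for $j\notin J$ gives (4)–(7). Every $S\in\mathscr A_P$ arises from the construction above, with $E_p$ the set where its pattern is $p$. Thus (a) and (11) give (10). ∎

## 5. REMARKS

Both uses of Liapunov's theorem in [1] have been removed. First, the set to be separated is now a convex hull, so its convexity needs no proof. The passage from $Q$ back to the derivatives is the familiar countability argument by which a function is shown to lie almost everywhere in its essential range. Second, the perturbations are no longer required to reproduce a given fraction of several integrals at once. Any subset of $A_k$ with the right measure will do. Atomlessness therefore enters only through the scalar Lemma 3.1.

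As in [1], differentiability is needed only at $S^*$, the derivatives may be unbounded, and $L_1(X,\mathscr A,\mu)$ need not be separable. The argument controls integrals from one side only, so it does not cover equality constraints $G_j(S)=0$. The sufficiency and duality results of [1], which assume convexity, are not considered here.
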